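# Linear Convergence of Bregman Alternating Minimization for Capped Robust PCA with Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rates of the Unified Bregman Alternating Minimization Algorithm (UBAMA) of He and Zhang depend on the Kurdyka–Łojasiewicz (KŁ) exponent of a surrogate function, and this exponent is unknown for their imaging models. We ask whether noise in the observations already forces it to be $1/2$. For robust principal component analysis with capped norms, the answer is yes. For every sampling pattern, all parameters and almost all data, the surrogate has exponent $1/2$ at every critical point, and every bounded UBAMA sequence converges linearly. The proof rests on a general criterion: for generic data, a regularized least squares function has the same KŁ exponents, from $1/2$ upward, as its Lagrangian with the residual frozen. The criterion also gives exponent $1/2$, for almost all data, in rank-constrained least squares with arbitrary measurements and in nonnegative matrix factorization. Finally, we show that exceptional data can produce exponents exponentially close to one, and that the answer is no for He and Zhang's total variation inpainting model.

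## 1. Introduction

Many nonconvex models in imaging are solved by first-order methods whose convergence follows from the KŁ inequality. The rate is governed by the KŁ exponent, and exponent $1/2$ gives linear convergence [1, 4]. The exponent is usually hard to compute, so it tends to remain a hypothesis. This is the case for UBAMA, which He and Zhang [10] designed for generalized DC (difference-of-convex) programming. One of their applications is robust principal component analysis (RPCA) with the capped norms of [18] and incomplete observations:

$$
\min_{X,Y\in\mathbb R^{m\times n}}\ \Phi(X,Y):=\underbrace{\|X\|_*-g_1(X)}_{\text{capped trace norm}}+\underbrace{\tau\|Y\|_1-g_2(Y)}_{\text{capped }\ell_1\text{ norm}}+\frac1{2\lambda}\|\mathcal P_\Omega(X+Y-B)\|^2. \tag{1.1}
$$

Here $\tau,\lambda,\kappa_1,\kappa_2>0$, the operator $\mathcal P_\Omega$ keeps the entries indexed by $\Omega$, and

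$$
g_1(X)=\sum_i\max\{\sigma_i(X)-\kappa_1,0\},\qquad g_2(Y)=\tau\sum_{i,j}\max\{|Y_{ij}|-\kappa_2,0\}.
$$

Their rates are expressed through the exponent of the Fenchel–Young surrogate

$$
\begin{aligned}
\Psi(X,\xi,Y,\eta):={}&\underbrace{\|X\|_*+g_1^*(\xi)-\langle X,\xi\rangle}_{\psi_1(X,\xi)}+\underbrace{\tau\|Y\|_1+g_2^*(\eta)-\langle Y,\eta\rangle}_{\psi_2(Y,\eta)}\\
&+\frac1{2\lambda}\|\mathcal P_\Omega(X+Y-B)\|^2,
\end{aligned}\tag{1.2}
$$

which they leave undetermined. In their experiments, $B$ contains Gaussian noise. This suggests a question: *does noise in the observed entries force $\Psi$ to have exponent $1/2$?*

Known estimates do not decide it. Exponent $1/2$ holds for piecewise quadratic models [15] and for related DC surrogates with vector variables [16], but functions of singular values are outside that class. Even convex nuclear norm least squares can lack a Lipschitz error bound when strict complementarity fails [22]. For nonconvex low-rank models, exponent $1/2$ has been obtained under restricted isometry or other regularity conditions, or for particular objectives [2, 5, 11]. For rank-constrained least squares with arbitrary measurements, the exponent in [21] is exponentially close to one.

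Genericity theorems are the other natural tool. Drusvyatskiy, Ioffe and Lewis [7] proved that a semialgebraic function has finitely many critical points, all nondegenerate, after a generic linear perturbation in *all* variables. However, the data perturb $\Psi$ in only $|\Omega|$ of its $4mn$ directions, and partial perturbations need not remove degeneracy. For example, $w_2^4+\frac12(w_1-b)^2$ has exponent $3/4$ at its minimizer for every $b$.

In this paper, we determine what generic data do achieve. Consider

$$
F_b(w)=f(w)+\tfrac12\|\mathcal A(w)-b\|^2,\qquad L_r(w)=f(w)+\langle r,\mathcal A(w)\rangle, \tag{1.3}
$$

where $f$ may be nonsmooth and nonconvex and $\mathcal A$ may be nonlinear. We prove that, for generic $b$, the function $F_b$ has a given rational exponent $\vartheta\ge1/2$ at a critical point $\bar w$ if and only if the Lagrangian $L_r$ with $r=\mathcal A(\bar w)-b$ does (Theorem 3.2).

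For linear $\mathcal A$, the Lagrangian is just $f$ plus a linear function. Thus the sampling pattern and the coupling between the blocks drop out of the problem. We then analyze the linear perturbations of $\psi_1$ and answer the question affirmatively (Theorems 4.3 and 4.4). No assumption on incoherence, sample size, rank or sparsity is needed, and the critical points need not be isolated.

Section 2 collects the tools. Section 3 proves the criterion and gives its first consequences. Section 4 treats (1.2) and UBAMA. Section 5 contains two examples that delimit the result, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\partial$ for the limiting subdifferential. A point $\bar w$ is critical for $F$ if $0\in\partial F(\bar w)$. Extended-real-valued functions are proper and lower semicontinuous.

**Definition 2.1.** A function $F$ has *KŁ exponent* $\vartheta\in[0,1)$ at $\bar w\in\operatorname{dom}\partial F$ if there are $c,\delta>0$ such that

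$$
\operatorname{dist}(0,\partial F(w))\ge c\,(F(w)-F(\bar w))^\vartheta
$$

whenever $\|w-\bar w\|<\delta$ and $0<F(w)-F(\bar w)<\delta$. It is a *KŁ function with exponent* $\vartheta$ if this holds at every such $\bar w$.

The inequality is automatic at noncritical points.

We fix an o-minimal structure on the real field; the reader may take *definable* to mean semialgebraic. A statement holds for *generic* $b\in\mathbb R^p$ if it holds outside a definable set of dimension less than $p$. Such a set has measure zero. In the semialgebraic case, it lies in the zero set of a nonzero polynomial.

We use the monotonicity theorem, definable choice and $C^1$ cell decomposition [20]. We also use the *projection formula* [3]: the domain of a definable function $f$ has a finite partition into definable $C^1$ manifolds, called strata, on which $f$ is $C^1$, and the tangential component of every $v\in\partial f(w)$ is the gradient of $f$ along the stratum of $w$.

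The next lemma is a standard device in stratification theory; compare [17].

**Lemma 2.2.** *Let $\mathcal U\subset\mathbb R^p$ be an open ball.*

(i) *Let $E\subset\mathcal U\times(0,1)\times\mathbb R^q$ be definable. Suppose that, for each $b\in\mathcal U$, the origin lies in the closure of $\{(t,z):(b,t,z)\in E\}$. After replacing $\mathcal U$ by a smaller ball, there is a definable $C^1$ map $z:\mathcal U\times(0,t_0)\to\mathbb R^q$ with graph in $E$ such that $z(b,t)\to0$ as $t\downarrow0$, for each $b$.*

(ii) *Let $z:\mathcal U\times(0,t_0)\to\mathbb R^q$ be definable and $C^1$, with $z(b,t)\to0$ as $t\downarrow0$ for each $b$. Then there is $b^*\in\mathcal U$ such that $z(b,t)\to0$ and $D_bz(b,t)\to0$ as $(b,t)\to(b^*,0)$.*

*Proof.* (i) Let $e(b,t)=\inf\{\|z\|:(b,t,z)\in E\}$. Its lower limit as $t\downarrow0$ is zero, so its limit is zero by the monotonicity theorem. For small $t$, choose $z(b,t)$ definably with $\|z(b,t)\|\le e(b,t)+t$. In a $C^1$ cell decomposition, take an open cell lying immediately above $\{t=0\}$. It contains a product of the required form.

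(ii) Each partial derivative $\partial_{b_i}z_j(b,t)$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. Suppose that this limit is positive on an open set. By Baire's theorem, there are a ball and an integer $k$ such that $\partial_{b_i}z_j\ge1/k$ on the ball for all $t<1/k$. Integrating along a fixed segment contradicts $z_j\to0$. Negative limits are excluded in the same way. By definability, $D_bz(b,t)\to0$ for all $b$ in some ball $\mathcal U'$.

For each $l$, the relatively closed sets

$$
\{b\in\mathcal U':\ \|z(b,t)\|+\|D_bz(b,t)\|\le1/l\ \text{ for all }t<1/k\},\qquad k>1/t_0,
$$

cover $\mathcal U'$. The union of their interiors is therefore open and dense. Any $b^*$ that belongs to this union for every $l$ has the stated property. ∎

We will verify exponent $1/2$ through the following stronger property.

**Definition 2.3.** A function $F$ has *property* (V) if, for every bounded set, there are a finite set $\mathcal V\subset\mathbb R$ and constants $C,\varepsilon_0>0$ such that

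$$
\operatorname{dist}(F(w),\mathcal V)\le C\|v\|^2 \tag{2.1}
$$

for all $w$ in that set and all $v\in\partial F(w)$ with $\|v\|<\varepsilon_0$.

Property (V) is preserved by separable sums. It implies exponent $1/2$: if $\bar w$ is critical, then $F(\bar w)\in\mathcal V$, and this is the element of $\mathcal V$ nearest to $F(w)$ whenever $F(w)$ is close to $F(\bar w)$.

We call $F$ *piecewise quadratic* if its domain is a finite union of relative interiors of polyhedra, on each of which $F$ is a polynomial of degree at most two. Neither convexity nor continuity is required. The following lemma is a variant of a result of Li and Pong [15].

**Lemma 2.4.** *Every piecewise quadratic function has property* (V).

*Proof.* Let $q$ be the quadratic that describes $F$ on one piece, regarded as a function on the affine hull of that piece. If $v$ is a Fréchet subgradient of $F$ at a point $w$ of the piece, then $\|\nabla q(w)\|\le\|v\|$.

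If $q$ has no critical point, the affine map $\nabla q$ is bounded away from zero. Otherwise, $q$ has a single critical value $\bar q$, and diagonalizing its Hessian gives $|q-\bar q|\le C\|\nabla q\|^2$. There are finitely many pieces, so (2.1) holds for Fréchet subgradients. Passing to limits gives it for limiting subgradients. ∎

Finally, suppose that $\varphi$ is invariant under permutations and sign changes of its coordinates. Lewis and Sendov [14] proved that

$$
\partial(\varphi\circ\sigma)(X)=\{U\operatorname{Diag}(y)V^\top:\ y\in\partial\varphi(\sigma(X)),\ X=U\operatorname{Diag}(\sigma(X))V^\top\}, \tag{2.2}
$$

where $U,V$ are orthogonal and $\operatorname{Diag}(\cdot)$ is an $m\times n$ diagonal matrix.

## 3. The Lagrangian Criterion

Throughout this section, $f$ is definable, $\mathcal A:\mathbb R^d\to\mathbb R^p$ is definable and $C^1$, and $F_b,L_r$ are given by (1.3).

We first show that, for generic data, the fitted value $\mathcal A(w)$ satisfies a Lipschitz error bound, even if $w$ does not. This is a nonsmooth counterpart of Teissier's idealistic Bertini theorem [19], which generically controls the parameter derivatives of an analytic family by its derivatives along the fibers.

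**Theorem 3.1.** *For generic $b$, every critical point $\bar w$ of $F_b$ admits $C,\delta>0$ such that*

$$
\|\mathcal A(w)-\mathcal A(\bar w)\|\le C\operatorname{dist}(0,\partial F_b(w)) \tag{3.1}
$$

*whenever $\|w-\bar w\|<\delta$ and $|F_b(w)-F_b(\bar w)|<\delta$.*

*Proof.* The set of $b$ for which the assertion fails is definable. Suppose that it contains a ball $\mathcal U$. Choose definably a critical point $\bar w(b)$ at which it fails, and put $\bar u(b)=F_b(\bar w(b))$.

Apply Lemma 2.2(i) to the tuples

$$
t=\|\mathcal A(w)-\mathcal A(\bar w(b))\|,\qquad z=\big(w-\bar w(b),\ F_b(w)-\bar u(b),\ v/t\big),
$$

where $v\in\partial F_b(w)$. We obtain definable maps $w(b,t)$ and $v(b,t)\in\partial F_b(w(b,t))$. With $u(b,t)=F_b(w(b,t))$, they satisfy, for each $b$ as $t\downarrow0$,

$$
\|\mathcal A(w)-\mathcal A(\bar w)\|=t,\qquad w\to\bar w,\qquad u\to\bar u,\qquad v=o(t). \tag{3.2}
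$$

By cell decomposition, we may shrink $\mathcal U$ and $t_0$ so that all these maps are $C^1$ and each of $w,\bar w$ takes its values in a single stratum of $f$. The projection formula then gives

$$
\partial_tu=\langle v,\partial_tw\rangle,\qquad
\nabla_bu=(D_bw)^\top v+b-\mathcal A(w),\qquad
\nabla\bar u=b-\mathcal A(\bar w). \tag{3.3}
$$

For fixed $b$, each coordinate of $w(b,\cdot)$ is bounded and monotone near zero. This curve therefore has finite length there, and the first identity in (3.3) yields

$$
|u(b,t)-\bar u(b)|\le\sup_{0<s\le t}\|v(b,s)\|\int_0^t\|\partial_sw(b,s)\|\,ds=o(t).
$$

Apply Lemma 2.2(ii) to $\big(w-\bar w,\ (u-\bar u)/t\big)$. At the resulting point $b^*$, the derivative $D_bw$ stays bounded and $\nabla_bu-\nabla\bar u=o(t)$. Subtracting the last two identities in (3.3), we get

$$
\mathcal A(w)-\mathcal A(\bar w)=(D_bw)^\top v-(\nabla_bu-\nabla\bar u)=o(t).
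$$

This contradicts (3.2). ∎

**Theorem 3.2.** *Let $\vartheta\in[1/2,1)$ be rational. For generic $b$, the following statements are equivalent at every critical point $\bar w$ of $F_b$, where $r=\mathcal A(\bar w)-b$.*

(i) *$L_r$ has KŁ exponent $\vartheta$ at $\bar w$.*

(ii) *$F_b$ has KŁ exponent $\vartheta$ at $\bar w$.*

*Proof.* Write $\Delta=\mathcal A(w)-\mathcal A(\bar w)$. Then

$$
\begin{aligned}
F_b(w)-F_b(\bar w)&=L_r(w)-L_r(\bar w)+\tfrac12\|\Delta\|^2,\\
\partial F_b(w)&=\partial L_r(w)+D\mathcal A(w)^\top\Delta.
\end{aligned}\tag{3.4}
$$

(i) ⇒ (ii). Take $b$ as in Theorem 3.1. Let $w$ be close to $\bar w$, with $F_b(w)-F_b(\bar w)$ positive and small. We may assume that $\varepsilon:=\operatorname{dist}(0,\partial F_b(w))\le1$.

By (3.1) and (3.4), both $\|\Delta\|$ and $\operatorname{dist}(0,\partial L_r(w))$ are $O(\varepsilon)$. Hence (i) gives $L_r(w)-L_r(\bar w)\le C\varepsilon^{1/\vartheta}$, an inequality that is trivial when its left side is nonpositive. Since $1/\vartheta\le2$, it follows from (3.4) that $F_b(w)-F_b(\bar w)\le C'\varepsilon^{1/\vartheta}$.

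(ii) ⇒ (i). The set of $b$ for which this implication fails is definable. Suppose that it contains a ball $\mathcal U$. Choose definably a critical point $\bar w(b)$ at which (ii) holds and (i) fails. Put

$$
r(b)=\mathcal A(\bar w(b))-b,\qquad \bar u(b)=F_b(\bar w(b)).
$$

Lemma 2.2(i) gives $w(b,t)$ and $v(b,t)\in\partial L_{r(b)}(w(b,t))$ with

$$
L_{r(b)}(w)-L_{r(b)}(\bar w)=t,\qquad w\to\bar w,\qquad v=o(t^\vartheta). \tag{3.5}
$$

Shrink the domain as in the previous proof. Then $\nabla\bar u=-r$, so $\bar u$ is $C^2$ and $H:=Dr$ is symmetric. Differentiating the first relation in (3.5) with respect to $b$ gives

$$
H(b)\Delta(b,t)=-(D_bw)^\top v. \tag{3.6}
$$

We may also assume that $H$ has constant rank and that $r$ maps $\mathcal U$ into a manifold whose dimension is that rank. By symmetry, $\ker H(b)$ is the normal space of this manifold at $r(b)$. It is therefore constant along each level set of $r$. It is also the tangent space of that level set. Consequently,

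$$
r\ \text{ is constant on }\ (b+\ker H(b))\cap\mathcal U. \tag{3.7}
$$

Choose $b^*$ by applying Lemma 2.2(ii) to $(w-\bar w,\ v/t^\vartheta,\ \Delta)$. For small $t$, the map $b\mapsto b^*-\Delta(b,t)$ is a contraction of a fixed small ball about $b^*$. Its fixed point $b_t$ satisfies

$$
b_t+\Delta(b_t,t)=b^*,\qquad b_t\to b^*.
$$

From now on, evaluate $w,v,\Delta$ at $(b_t,t)$. We have $w\to\bar w(b^*)$ and $v=o(t^\vartheta)$. Moreover, $\mathcal A(w)-b^*=r(b_t)$, so $v\in\partial F_{b^*}(w)$.

Decompose $\Delta=\Delta_0+\Delta_1$ orthogonally, with $\Delta_0\in\ker H(b_t)$. By (3.6) and the constancy of the rank, $\Delta_1=o(t^\vartheta)$. By (3.7) and a Taylor expansion at $b_t+\Delta_0$,

$$
\bar u(b^*)=\bar u(b_t)-\langle r(b_t),\Delta\rangle+O(\|\Delta_1\|^2).
$$

On the other hand, (3.5) gives

$$
F_{b^*}(w)=f(w)+\tfrac12\|r(b_t)\|^2=\bar u(b_t)+t-\langle r(b_t),\Delta\rangle.
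$$

Since $2\vartheta\ge1$, we conclude that $F_{b^*}(w)-\bar u(b^*)=t+o(t)$. Together with $v=o(t^\vartheta)$, this contradicts (ii) at $\bar w(b^*)$. ∎

To apply the criterion to matrices, we must handle a linear term $\langle W,X\rangle$ in which $W$ and $X$ have different singular vectors. The next lemma shows that, near a critical point, this mismatch has only a second-order effect.

**Lemma 3.3.** *Fix $W\in\mathbb R^{m\times n}$. There is $C>0$ with the following property. Let $U,V$ be orthogonal, let $X=U\operatorname{Diag}(x)V^\top$, and put*

$$
\varepsilon=\|U\operatorname{Diag}(y)V^\top-W\|.
$$

*Then some signed permutation $\omega$ of $\sigma(W)$ satisfies*

$$
\|y-\omega\|\le\varepsilon,\qquad |\langle W,X\rangle-\langle\omega,x\rangle|\le C\varepsilon^2\|x\|.
$$

*Proof.* Mirsky's inequality $\|\sigma(M)-\sigma(M')\|\le\|M-M'\|$ provides $\omega$ with $\|y-\omega\|\le\varepsilon$. The matrices $M=U^\top WV$ and $D=\operatorname{Diag}(\omega)$ are then at distance at most $2\varepsilon$.

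Both lie on the orbit of $W$ under multiplication by orthogonal matrices on the two sides. This orbit is a compact smooth submanifold, so $M-D$ is within $C\varepsilon^2$ of its tangent space at $D$. The tangent vectors are $K_1D+DK_2$ with $K_1,K_2$ skew-symmetric, and they have zero diagonal. Thus $\|\operatorname{diag}(M)-\omega\|\le C\varepsilon^2$. Finally, $\langle W,X\rangle=\langle\operatorname{diag}(M),x\rangle$. ∎

**Corollary 3.4.** *In each of the following cases, $F_b$ is a KŁ function with exponent $1/2$ for generic $b$.*

(i) *The function $f$ is piecewise quadratic, and the components of $\mathcal A$ are polynomials of degree at most two.*

(ii) *The map $\mathcal A$ is linear and $f=\varphi\circ\sigma$. Here $\varphi$ is either piecewise quadratic and invariant under signed permutations, or $\varphi(x)=\sum_i|x_i|^q$ with rational $q\in(0,1)$.*

*Proof.* In case (i), every $L_r$ is piecewise quadratic. Apply Lemma 2.4 and Theorem 3.2.

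In case (ii), every function $\varphi-\langle\omega,\cdot\rangle$ has property (V). For piecewise quadratic $\varphi$, this is Lemma 2.4. For the powers, it suffices to consider $|x|^q-\omega x$ on the real line. Its derivative blows up at zero and vanishes at no more than one other point, where the second derivative is nonzero. This gives (V).

Now $L_r=\varphi\circ\sigma-\langle W,\cdot\rangle$ for some $W$. Suppose that $L_r$ has a subgradient of norm $\varepsilon$ at $X$, with $X$ in a bounded set, and put $x=\sigma(X)$. By (2.2) and Lemma 3.3,

$$
L_r(X)=\varphi(x)-\langle\omega,x\rangle+O(\varepsilon^2),
$$

and $\varphi-\langle\omega,\cdot\rangle$ has a subgradient of norm at most $\varepsilon$ at $x$. There are finitely many possible $\omega$, so $L_r$ has property (V). Theorem 3.2 completes the proof. ∎

**Remark 3.5.** Case (i) includes matrix factorization with missing entries, phase retrieval from squared magnitudes, and nonnegative matrix factorization, with or without the cardinality constraints of [4]. Case (ii) includes rank constraints, rank penalties, truncated nuclear norms and Schatten quasi-norms, with no condition on the measurements. Degree two in case (i) is the limit: for every $b\ne0$, the smallest exponent of $\frac12(w^3-b)^2$ at zero is $2/3$.

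**Remark 3.6.** For convex problems, deriving an error bound from the linear perturbations of the regularizer is due to Zhou and So [22] and Drusvyatskiy and Lewis [8], who impose regularity conditions such as strict complementarity. The passage from vectors to convex spectral functions was studied in [6]. Theorem 3.2 requires no convexity and applies at all critical points.

## 4. Convergence Analysis

Corollary 3.4 does not cover $\psi_1$. A subgradient of $\psi_1$ involves subgradients of $\|\cdot\|_*$ and $g_1$ at two different matrices, whose singular vectors may be far apart. We first replace these matrices by a single one. This is possible because the two functions have their kinks at different singular values, namely $0$ and $\kappa_1$.

**Lemma 4.1.** *Let $G\in\partial\|X\|_*$, $\xi\in\partial g_1(X')$ and $\|X-X'\|\le\varepsilon$. Then there are orthogonal $U,V$ and matrices*

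$$
\tilde X=U\operatorname{Diag}(x)V^\top,\qquad \tilde G=U\operatorname{Diag}(a)V^\top,\qquad \tilde\xi=U\operatorname{Diag}(s)V^\top
$$

*with $x=\sigma(\tilde X)$, $a_i\in\partial|\cdot|(x_i)$ and $s_i\in\partial\max\{|\cdot|-\kappa_1,0\}(x_i)$, such that*

$$
\|\tilde X-X\|+\|\tilde G-G\|+\|\tilde\xi-\xi\|\le C\varepsilon.
$$

*The constant $C$ depends only on $\kappa_1$.*

*Proof.* Take a singular value decomposition $X+G+\xi=U\operatorname{Diag}(z)V^\top$. Let $x_i$ be the proximal point of $z_i$ for the convex function $|\cdot|+\max\{|\cdot|-\kappa_1,0\}$. Then $x$ is nonnegative and nonincreasing, and $z=x+a+s$ with $a,s$ as stated. By (2.2), $\tilde G\in\partial\|\tilde X\|_*$ and $\tilde\xi\in\partial g_1(\tilde X)$. By construction,

$$
(\tilde X-X)+(\tilde G-G)+(\tilde\xi-\xi)=0. \tag{4.1}
$$

Put $d=\|\tilde X-X\|$. Take the inner product of (4.1) with $\tilde X-X$. Monotonicity of the two subdifferentials gives

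$$
d^2\le\langle\tilde\xi-\xi,\ X-X'\rangle\le\varepsilon\|\tilde\xi-\xi\|. \tag{4.2}
$$

It remains to bound $\tilde\xi-\xi$. Let $\chi(t)=\min\{t/\kappa_1,1\}$ for $t\ge0$. For a matrix with singular value decomposition $M=\sum_i\sigma_iu_iv_i^\top$, define

$$
R(M)=\sum_i\chi(\sigma_i)u_iu_i^\top,\qquad Q(M)=\sum_i\chi(\sigma_i)u_iv_i^\top.
$$

These maps are Lipschitz. Indeed, they are blocks of the even and odd extensions of $\chi$ applied to $\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, and a Lipschitz scalar function is Lipschitz on symmetric matrices in the Frobenius norm.

By (2.2), every $G'\in\partial\|M\|_*$ and every $\xi'\in\partial g_1(M)$ have spectral norm at most one and satisfy

$$
R(M)G'=Q(M),\qquad R(M)\xi'=\xi'.
$$

It follows that

$$
\begin{aligned}
\tilde\xi-\xi&=R(\tilde X)\tilde\xi-R(X')\xi=R(X)(\tilde\xi-\xi)+O(d+\varepsilon),\\
R(X)(\tilde G-G)&=Q(\tilde X)-Q(X)+O(d)=O(d).
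\end{aligned}
$$

Multiplying (4.1) by $R(X)$ now gives $\|\tilde\xi-\xi\|=O(d+\varepsilon)$. Then (4.2) gives $d=O(\varepsilon)$, and (4.1) gives the remaining estimate. ∎

**Lemma 4.2.** *For every $W$, the function $\ell(X,\xi)=\psi_1(X,\xi)-\langle W,X\rangle$ has property* (V).

*Proof.* Let $(X,\xi)$ lie in a bounded set. A subgradient of $\ell$ there has the form

$$
(G-\xi-W,\ X'-X),\qquad G\in\partial\|X\|_*,\quad \xi\in\partial g_1(X').
$$

Let $\varepsilon$ be its norm, and take $\tilde X,\tilde G,\tilde\xi$ from Lemma 4.1. Then $\tilde G-\tilde\xi-W=O(\varepsilon)$. By convexity,

$$
\begin{aligned}
0&\le\|X\|_*-\|\tilde X\|_*-\langle\tilde G,X-\tilde X\rangle\le\langle G-\tilde G,X-\tilde X\rangle=O(\varepsilon^2),\\
0&\le g_1^*(\xi)-g_1^*(\tilde\xi)-\langle\tilde X,\xi-\tilde\xi\rangle\le\langle X'-\tilde X,\xi-\tilde\xi\rangle=O(\varepsilon^2).
\end{aligned}
$$

Expanding the bilinear term, we obtain

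$$
\ell(X,\xi)-\ell(\tilde X,\tilde\xi)=\langle\tilde G-\tilde\xi-W,\ X-\tilde X\rangle+O(\varepsilon^2)=O(\varepsilon^2).
$$

The Fenchel–Young inequality is an equality at $(\tilde X,\tilde\xi)$. Hence Lemma 3.3, applied with $y=a-s$, gives

$$
\ell(X,\xi)=\sum_i\big(\min\{x_i,\kappa_1\}-\omega_ix_i\big)+O(\varepsilon^2),\qquad \omega=a-s+O(\varepsilon). \tag{4.3}
$$

Here $\omega$ belongs to a finite set determined by $W$. For small $\varepsilon$, there are three cases.

- If $x_i\in\{0,\kappa_1\}$, the $i$th term takes one of finitely many values.
- If $0<x_i<\kappa_1$, then $a_i-s_i=1$. Hence $\omega_i=1$, and the term is $0$.
- If $x_i>\kappa_1$, then $a_i-s_i=0$. Hence $\omega_i=0$, and the term is $\kappa_1$.

The sum in (4.3) therefore belongs to a fixed finite set. ∎

We can now answer the question of the introduction.

**Theorem 4.3.** *Fix $m,n$, a nonempty pattern $\Omega$, and $\tau,\lambda,\kappa_1,\kappa_2>0$. There is a nonzero polynomial in the observed entries of $B$ such that, whenever it does not vanish, $\Psi$ is a KŁ function with exponent $1/2$.*

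*Proof.* The surrogate has the form (1.3) with the semialgebraic data

$$
f=\psi_1+\psi_2,\qquad \mathcal A(X,\xi,Y,\eta)=\lambda^{-1/2}(X+Y)|_\Omega,\qquad b=\lambda^{-1/2}B|_\Omega.
$$

Each Lagrangian is a separable sum

$$
\big[\psi_1(X,\xi)-\langle W,X\rangle\big]+\big[\psi_2(Y,\eta)-\langle W,Y\rangle\big]
$$

for some $W$. The first summand has property (V) by Lemma 4.2. The second is piecewise quadratic because $g_2^*$ is polyhedral, so it has property (V) by Lemma 2.4. The claim follows from Theorem 3.2. ∎

For (1.1), the UBAMA iteration of [10] with parameters $\mu,\nu>1$ chooses $\xi^{k+1}\in\partial g_1(X^k)$ and $\eta^{k+1}\in\partial g_2(Y^k)$, and sets

$$
\begin{aligned}
X^{k+1}&=\operatorname{Prox}_{\frac\lambda\mu\|\cdot\|_*}\Big(X^k-\tfrac1\mu\mathcal P_\Omega(X^k+Y^k-B)+\tfrac\lambda\mu\xi^{k+1}\Big),\\
Y^{k+1}&=\operatorname{Prox}_{\frac{\lambda\tau}\nu\|\cdot\|_1}\Big(Y^k-\tfrac1\nu\mathcal P_\Omega(X^{k+1}+Y^k-B)+\tfrac\lambda\nu\eta^{k+1}\Big).
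\end{aligned}\tag{4.4}
$$

Write $z^k=(X^k,Y^k)$ and $w^k=(X^k,\xi^k,Y^k,\eta^k)$. The descent and subgradient estimates of [10, Section 4] provide $\gamma,\rho>0$ such that

$$
\begin{aligned}
&\Phi(z^{k+1})\le\Psi(w^{k+1})\le\Phi(z^k)-\gamma\|z^{k+1}-z^k\|^2,\\
&\operatorname{dist}(0,\partial\Psi(w^{k+1}))\le\rho\|z^{k+1}-z^k\|.
\end{aligned}\tag{4.5}
$$

The passage from exponent $1/2$ to a linear rate is standard [1]. We include it because the proof in [10] additionally assumes a lower bound on the ratio of successive step lengths.

**Theorem 4.4.** *Let $B$ be as in Theorem 4.3. For every bounded sequence generated by (4.4), from any starting point and with any choice of subgradients, there are $z^*$, $C>0$ and $q\in(0,1)$ such that*

$$
\|z^k-z^*\|\le Cq^k.
$$

*In particular, if the observed entries have a joint density, then with probability one all bounded UBAMA sequences converge linearly.*

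*Proof.* The sequence $w^k$ is bounded, and $\Psi$ is continuous on its closed domain. By (4.5), $\Psi(w^k)$ decreases to a limit $\Psi^\infty$, and the accumulation points form a compact set of critical points on which $\Psi=\Psi^\infty$.

Put $e_k=\Psi(w^k)-\Psi^\infty$. Cover this compact set by finitely many neighborhoods from Definition 2.1. For large $k$, Theorem 4.3 and (4.5) give

$$
e_{k+1}\le C_1\operatorname{dist}(0,\partial\Psi(w^{k+1}))^2\le C_2(e_k-e_{k+1}).
$$

Thus $e_k$ decays geometrically. So does $\|z^{k+1}-z^k\|\le\sqrt{e_k/\gamma}$, and summing the tail proves the claim. ∎

## 5. Two Examples

### 5.1. Image reconstruction

The analogue of Theorem 4.3 fails for the weighted difference of anisotropic and isotropic total variation [13], in the split form used in [10]. For inpainting, its surrogate is

$$
\Psi_{\rm TV}(x,y,\eta)=\tfrac12\|Sx-b\|^2+\tau\|y\|_1-\langle y,\eta\rangle+\tfrac\beta2\|\mathbf Dx-y\|^2,
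$$

subject to $\|\eta_{ij}\|\le\tau\alpha$ at every pixel. Here $S$ selects the observed pixels. The operator $\mathbf D=(\mathbf D_1,\mathbf D_2)$ consists of vertical and horizontal forward differences, set to zero across the boundary. Unlike in Lemma 4.1, both DC components have a kink at zero.

**Proposition 5.1.** *Let $\tau,\beta>0$ and $0<\alpha\le1$. Consider an image with three rows, of which only the middle one is missing. For a nonempty open set of data, $\Psi_{\rm TV}$ has a critical point at which every KŁ exponent is at least $2/3$.*

*Proof.* Put $p=\beta(\mathbf Dx-y)$. A point is critical exactly when

$$
S^\top(Sx-b)+\mathbf D^\top p=0,\qquad p+\eta\in\tau\partial\|y\|_1, \tag{5.1}
$$

and each $y_{ij}$ is normal to the constraint disc at $\eta_{ij}$.

Let $\delta=\tau(1-\alpha)$, and let $L$ be the Laplacian of the path formed by one row. Take the observed rows $(b_1,b_3)$ near $(0,T\mathbf 1)$, with $T$ large. For small $s\ge0$, define the rows of $x$ by

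$$
\begin{gathered}
(I+\beta L)x_1=b_1+\delta\mathbf 1,\qquad (I+\beta L)x_3=b_3-\delta\mathbf 1,\\
x_2=\big(\min_jx_{3j}-\delta/\beta-s\big)\mathbf 1.
\end{gathered}
$$

In the first two rows, set

$$
y_{ij}=\big((\mathbf D_1x)_{ij}-\delta/\beta,\ 0\big),\qquad \eta_{ij}=(\tau\alpha,0).
$$

In the last row, set $y_{ij}=\eta_{ij}=0$.

The vertical components of $y$ are nonnegative, and $\|\beta\mathbf D_2x\|_\infty<\tau$. Thus (5.1) and the normality conditions hold. The resulting critical points all have the same value, because increasing $s$ only transfers part of the vertical jump from the first row to the second.

At some pixel of the middle row, $y_{2j}=(s,0)$. Replace $\eta_{2j}$ by $\tau\alpha(\cos s,\sin s)$. The value increases by

$$
\tau\alpha s(1-\cos s)\sim\tfrac12\tau\alpha s^3.
$$

The new point has a subgradient of norm $O(s^2)$. Indeed, the residual in the vertical component of $y_{2j}$ is $\tau\alpha(1-\cos s)$. The change in the horizontal component is absorbed by $\tau\partial|\cdot|(0)$. The residual in $\eta_{2j}$ can be taken to be $s(\cos s,\sin s)-(s,0)$. All other residuals vanish. Letting $s\downarrow0$, any exponent $\vartheta$ at the limit point must satisfy $3\vartheta\ge2$. ∎

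This is a statement about the surrogate. It rules out an exponent-$1/2$ theorem for $\Psi_{\rm TV}$ with almost all data, but it does not show that the iterates are slow.

### 5.2. Robust principal component analysis

The exceptional set in Theorem 4.3 cannot be removed, even with complete observations. We embed the classical device of repeated squaring (see, e.g., [12]) in (1.1).

**Proposition 5.2.** *Let $N\ge1$, $m=2N+2$ and $n=3N+1$, and let all entries be observed. For all $\tau,\lambda,\kappa_1,\kappa_2>0$, there is $B$ such that $\Psi$ has a strict local minimizer at which every KŁ exponent is at least $1-2^{-N-1}$.*

*Proof.* We describe a rank-two matrix by attaching a vector in $\mathbb R^2$ to each row and column; its entries are their inner products. The row vectors are $e_1,e_2$ and $a_j,u_j$. The column vectors are $h$ and $v_j,v'_j,v''_j$. Here $1\le j\le N$. With the convention $a_{N+1}=e_2$, prescribe the entries

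$$
\begin{gathered}
e_1\cdot h=e_2\cdot h=1,\qquad a_j\cdot h=2,\\
e_1\cdot v_j=a_j\cdot v_j=1,\qquad e_2\cdot v'_j=a_j\cdot v'_j=1,\\
u_j\cdot v_j=0,\qquad u_j\cdot v'_j=1,\\
e_1\cdot v''_j=0,\qquad u_j\cdot v''_j=a_{j+1}\cdot v''_j=1.
\end{gathered}\tag{5.2}
$$

Let $\Omega_N$ be the set of these positions. Normalize $e_1,e_2$ to be the standard basis. Then $h=(1,1)$ and $a_j=(1+t_j,1-t_j)$ for some $t_j$. For small $t_j$, the equations successively force

$$
\begin{aligned}
v_j&=\Big(1,\frac{-t_j}{1-t_j}\Big),& v'_j&=\Big(\frac{t_j}{1+t_j},1\Big),\\
u_j&=\big(t_j(1+t_j),\,1-t_j^2\big),& v''_j&=\Big(0,\frac1{1-t_j^2}\Big).
\end{aligned}
$$

The last equation in (5.2) becomes $t_{j+1}=t_j^2$ for $j<N$, and $t_N^2=0$ for $j=N$. Hence the matrix $M$ obtained with all $t_j=0$ is an isolated rank-two completion. It contains a $2\times2$ identity submatrix, so $\sigma_2(M)\ge1$.

Set $\bar X=2\kappa_1M$. Let $\bar Y$ equal $0$ on $\Omega_N$ and $2\kappa_2$ elsewhere, and put $B=\bar X+\bar Y$. Near $\bar z=(\bar X,\bar Y)$,

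$$
\Phi(X,Y)-\Phi(\bar z)=\sum_{i\ge3}\sigma_i(X)+\tau\|\mathcal P_{\Omega_N}Y\|_1+\frac1{2\lambda}\|X+Y-B\|^2.
$$

This vanishes only at $\bar z$. Both $g_1$ and $g_2$ are continuously differentiable near this point. By the equality case of the Fenchel–Young inequality, $\bar w=(\bar X,\nabla g_1(\bar X),\bar Y,\nabla g_2(\bar Y))$ is therefore a strict local minimizer of $\Psi$.

Now take $t_j=s^{2^{j-1}}$, and let $X_s$ be the resulting matrix multiplied by $2\kappa_1$. Only the final prescribed entry is violated, by $O(s^{2^N})$. Let $Y_s$ equal $0$ on $\Omega_N$ and $B-X_s$ elsewhere. Adjoining the gradients of $g_1,g_2$ gives points $w_s\to\bar w$ with

$$
\Psi(w_s)-\Psi(\bar w)=O\big(s^{2^{N+1}}\big),\qquad d_s:=\|w_s-\bar w\|\ge cs.
$$

Suppose that $\vartheta$ is an exponent at $\bar w$, and put $\Theta=(\Psi-\Psi(\bar w))^{1-\vartheta}$ on a small closed ball about $\bar w$. Ekeland's principle [9] gives a point $w'$ such that

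$$
\|w'-w_s\|\le d_s/2,\qquad \Theta(w')\le\Theta(w_s),\qquad \operatorname{dist}(0,\partial\Theta(w'))\le2\Theta(w_s)/d_s.
$$

Since $w'\ne\bar w$, we have $\Theta(w')>0$. The KŁ inequality then bounds $\operatorname{dist}(0,\partial\Theta(w'))$ below by a positive constant. Thus $\Theta(w_s)\ge c's$, which forces $2^{N+1}(1-\vartheta)\le1$. ∎

## 6. Conclusions

For generic data, the KŁ exponent of a regularized least squares problem is determined, down to $1/2$, by its Lagrangian. For capped RPCA this gives exponent $1/2$ on every sampling pattern. Consequently, arbitrarily small Gaussian noise makes all bounded UBAMA sequences converge linearly with probability one, although the worst-case exponent is exponentially close to one.

The result has limits. Boundedness remains a hypothesis, as in [10], and we give no estimate of the linear rate, which depends on the data and on the sequence. The same approach cannot give exponent $1/2$ for the total variation inpainting surrogate, and the generic rate of the iterates for that model remains open. The blind deconvolution model of [10] is also undecided, because its logarithmic prior lies outside Corollary 3.4.
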